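# Specification testing for regressions: a sharp dimension-free bound for positive definite weights, attained by averaging over projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhu (2017) averaged a kernel test over Gaussian projections and obtained a residual statistic with weight $(1+\|x-y\|^2)^{-1/2}$. We ask how much can be gained by changing this weight. The criterion is the $L^2$ distance at which single-index departures, with $r$th derivative bounded by $L$, are detected uniformly over all designs in a ball of radius $R$.

Take a fully specified null model and critical values that depend on the predictors and absolute residuals. If the dimension satisfies $p/\log n\to\infty$, no non-random positive definite weight does asymptotically better than $F_rL\{\pi R/(2\log n)\}^r$, where $F_r$ is Favard's constant. The Li–Zhu test is within a factor $(1+1/(2R^2))^{r/2}$ of this bound. Its version with a Laplace kernel attains the bound without tuning. Both upper bounds hold in every dimension, and extend under a leverage condition to null models that are linear in the parameter. When $p>n$, the Gaussian weight loses a factor of order at least $(\log\log n)^r$ for every non-random bandwidth. Indefinite or design-dependent weights cannot improve the order $(\log n)^{-r}$ when $p/\log n\to\infty$.

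## 1 Introduction

Conclusions drawn from a parametric regression depend on the model being adequate, and a check of the model is most useful when it needs little knowledge of the predictors. Consider the null model
$$Y=g(X,\theta)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\quad X\in\mathbb R^p,\quad\theta\in\mathbb R^d,$$
and the single-index alternative
$$Y=g(X,\theta)+\ell(\beta^\top X)+\varepsilon, \tag{1.1}$$
where the link $\ell$ and the unit vector $\beta$ are unknown. With residuals $\hat e_i$, many checks reject for large values of
$$T_n(w)=\frac1{n-1}\sum_{i\ne j}\hat e_i\hat e_j\,w(x_i,x_j). \tag{1.2}$$

Local smoothing tests, such as those of Zheng (1996) and Lavergne and Patilea (2012), put a shrinking bandwidth into $w$. Global smoothing tests use a fixed weight, as in Bierens (1982), or a weight computed from the design, as in Stute (1997) and Escanciano (2006). Li and Zhu (2017) connected the two classes. They integrated a local statistic over Gaussian directions and arrived at the fixed weight $(1+\|x-y\|^2)^{-1/2}$. Their simulations indicate good power against oscillating alternatives and little loss as $p$ grows. Their theory fixes the dimension, the design and the shape of the departure, so it does not measure either property.

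Uniform power has mostly been studied in fixed dimension or under restrictions on the design. Guerre and Lavergne (2002) obtained minimax rates for smooth regression alternatives. For distributional hypotheses, Li and Yuan (2019) showed that a suitably scaled Gaussian weight is rate optimal. Sang, Lin and Zhu (2026) showed that spectral regularization improves on a fixed kernel in regression, assuming polynomial eigenvalue decay under the design.

The closest dimension-free results come from learning theory. Shalev-Shwartz, Shamir and Sridharan (2011) and Goel et al. (2017) approximated ridge functions in specially chosen kernel spaces, with norms that are exponentially large but free of $p$. Gopalan, Hu and Rothblum (2024) used such approximations to test residuals against Lipschitz ridge functions. Daniely, Linial and Shalev-Shwartz (2014) proved lower bounds for all kernels in the problem of learning halfspaces. These works suggest a logarithmic detection rate. To our knowledge, neither its constant nor a weight attaining it has been identified.

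In this paper we find both, for bounded predictors and non-random positive definite weights. The lower bound is for a fully specified null model and $p/\log n\to\infty$. For $L$-Lipschitz links and $\|X\|\le R$, the best worst-case detection distance is
$$\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{LR}{\log n}.$$
The Li–Zhu weight comes close to it, and a change of kernel in their construction attains it. When $p>n$, a Gaussian weight with any non-random bandwidth misses even the order. In this sense averaging over projections improves on both the local and the global Gaussian test.

Some ingredients are borrowed. Lifting a univariate design to the sphere and averaging over rotations follows Daniely et al. (2014). The conformal map from the disc to a strip is standard in sinc approximation (Stenger, 1993). Theorem 3.5 combines the usual parity construction (Blum et al., 1994) with a theorem of Diakonikolas, Kane and Nelson (2010). The main new steps are the approximation in Lemmas A.3 and A.4 and the link and design that match it.

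Section 2 describes the setting and the statistics. Section 3 states the results, Section 4 evaluates the constants, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Test statistic construction

### 2.1 Basic idea

Fix $R,L>0$, an integer $r\ge1$ and a level $\alpha\in(0,1)$. The dimension $p=p_n$ is arbitrary unless stated otherwise. We observe an i.i.d. sample $\{(x_i,y_i)\}_{i=1}^n$ from (1.1) under the following conditions.

**(a)** The design $P$, that is, the law of $X$, is supported in $B=\{x:\|x\|\le R\}$. Also $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)\le1$.

**(b)** The link $\ell:\mathbb R\to[-1,1]$ has an $L$-Lipschitz derivative of order $r-1$.

**(c)** We have $g(x,\theta)=\theta^\top z(x)$ for a known function $z$. The matrix $\Sigma=E\{z(X)z(X)^\top\}$ is nonsingular, and $z(X)^\top\Sigma^{-1}z(X)\le\Lambda_n$ almost surely, for a given sequence $1\le\Lambda_n=n^{o(1)}$.

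Condition (c) covers the linear model with intercept when the smallest eigenvalue of $\operatorname{Cov}(X)$ is at least $n^{-o(1)}$. We also allow $d=0$. This is the fully specified null $g\equiv0$, for which (c) is void and $\hat e_i=y_i$. Otherwise the $\hat e_i$ are least squares residuals.

Let $m(X)$ be the residual of $\ell(\beta^\top X)$ after $L^2(P)$ projection on $z(X)$. The distance from the null model is
$$\Delta=\{Em^2(X)\}^{1/2}.$$
A sequence of tests **detects at distance** $a_n$ if its power tends to one uniformly over all laws satisfying (a)–(c) with $\Delta\ge a_n$.

We call $w$ **positive definite** if $w(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a bounded Borel map $\Phi$ from $B$ into a separable real Hilbert space. Every continuous positive semidefinite kernel on $B$ has this form. For a finite signed measure $\lambda$ on $B$, put
$$Q_w(\lambda)=\iint w\,d\lambda\,d\lambda=\Big\|\int\Phi\,d\lambda\Big\|^2 .$$
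The signal in $T_n(w)$ is $nQ_w(mP)$. The problem is therefore to find how small $Q_w(mP)$ can be for a given $\Delta$.

### 2.2 Test construction

Li and Zhu draw the projection direction from $N(0,h^2I_p)$, where $h$ is the bandwidth of a univariate kernel $K$. Up to a constant factor, the resulting weight is
$$w_K(x,y)=E\,K\{\xi^\top(x-y)\},\qquad\xi\sim N(0,I_p).$$
For $b>0$, we say that $K$ satisfies $(K_b)$ if $K(u)=\int_0^\infty\cos(su)k(s)\,ds$ for a probability density $k$ with $\inf_{s>0}e^{b^2s^2/2}k(s)>0$. Write $Q_\gamma$ for the form $Q_w$ of the Gaussian weight $e^{-\gamma\|x-y\|^2}$.

**Lemma 2.1.** *Under $(K_b)$, the weight $w_K$ is positive definite, $w_K(x,x)=1$, and there is $c>0$, depending only on $K$ and $b$, such that*
$$Q_{w_K}(\lambda)\ge c\int_0^\infty\gamma^{-1/2}e^{-b^2\gamma}Q_\gamma(\lambda)\,d\gamma. \tag{2.1}$$
*The Gaussian kernel $e^{-u^2/2}$ satisfies $(K_1)$, and the Laplace kernel $e^{-|u|}$ satisfies $(K_b)$ for every $b>0$. Their weights are*
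$$w_{\rm LZ}(x,y)=\frac1{\sqrt{1+\|x-y\|^2}},\qquad w_{\rm Lap}(x,y)=e^{\|x-y\|^2/2}\operatorname{erfc}\Big(\frac{\|x-y\|}{\sqrt2}\Big).$$

The test rejects when $T_n(w_K)>c_n$. We consider two critical values. One is $c_n=2/\alpha$. The other is the conditional $(1-\alpha)$-quantile of the wild bootstrap statistic. That statistic is computed by refitting to the responses $\hat\theta^\top z(x_i)+v_i\hat e_i$, where the multipliers $v_i$ are i.i.d. with mean zero and variance one.

## 3 Asymptotic properties

Define Favard's constant and the benchmark distance by
$$F_r=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}},\qquad \rho_n=F_rL\Big(\frac{\pi R}{2\log n}\Big)^r .$$

### 3.1 Behaviour under the null hypothesis

**Theorem 3.1.** *Assume (a), (c), $(K_b)$ and $\ell=0$. Then $\Pr\{T_n(w_K)>2/\alpha\}\le\alpha$ for all $n\ge2$ and all $p$.*

This conservative critical value has a guaranteed level over the whole class. For the bootstrap critical value we study power only.

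### 3.2 Power study

**Theorem 3.2.** *Assume (a)–(c), use either critical value of Section 2.2, and let $\eta>0$.*

1. *Under $(K_b)$, the test based on $w_K$ detects at distance*
$$(1+\eta)\Big(1+\frac{b^2}{2R^2}\Big)^{r/2}\rho_n$$
*for every sequence $p_n$. For the Li–Zhu test this holds with $b=1$.*
2. *The test based on $w_{\rm Lap}$ detects at distance $(1+\eta)\rho_n$ for every sequence $p_n$.*
3. *If $p_n=o(\log n)$, the test based on $w_{\rm Lap}$ detects at distance $\eta\rho_n$.*

**Remark 1.** The weight $w_{\rm Lap}$ does not depend on $n$, $r$, $L$ or $R$, and its formula is the same in every dimension.

### 3.3 Limits to improvement

In this subsection $d=0$. The critical value may be any measurable function of $(x_i,|y_i|)_{i\le n}$ and of random variables independent of the sample. This covers constants, Zheng's studentization, and the wild bootstrap with symmetric multipliers. It also allows the diagonal terms to be included in (1.2).

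A sequence of tests is **blind at distance** $a_n$ if, for all large $n$, there is an alternative satisfying (a) and (b) with $\Delta\ge a_n$, and a null law satisfying (a) with the same design, such that the two rejection probabilities differ by $o(1)$.

**Theorem 3.3.** *Let $d=0$ and $p_n/\log n\to\infty$. For every sequence of non-random positive definite weights $w_n$, every critical value as above, and every $\eta\in(0,1)$, the test based on $T_n(w_n)$ is blind at distance $(1-\eta)\rho_n$.*

Thus $\rho_n$ is the exact asymptotic detection distance for this class of tests, even when the weight is chosen with knowledge of $n,p,r,L$ and $R$. By Theorem 3.2(3), the conclusion fails when $p_n=o(\log n)$.

The next result concerns Zheng's test with a Gaussian kernel and Bierens' test with a Gaussian integrating measure.

**Theorem 3.4.** *Let $d=0$ and $p_n>n$. There is $c_r>0$ such that, for every non-random sequence $\gamma_n>0$ and every critical value as above, the test with weight $e^{-\gamma_n\|x-y\|^2}$ is blind at distance $c_r(\log\log n)^r\rho_n$.*

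Finally we allow arbitrary quadratic statistics. These include the Cramér–von Mises statistics of Stute and Escanciano, and weights computed after standardizing the predictors.

**Theorem 3.5.** *Let $d=0$ and $\eta>0$. There are $c,C>0$, depending only on $\eta$ and $r$, such that the following holds for large $n$ and $p\ge C\log n$. Suppose a test rejects when $\sum_{i,j}W_{ij}y_iy_j>c_n$, where $W$ and $c_n$ are measurable functions of $(x_i,|y_i|)_{i\le n}$. Then, at some alternative satisfying (a) and (b) with $\Delta\ge c\rho_n$, its power exceeds its rejection probability under a null law with the same design by at most $\eta$.*

## 4 Numerical values

Since $F_1=\pi/2$ and $F_2=\pi^2/8$, the benchmark is $\pi^2LR/(4\log n)$ for $r=1$ and $\pi^4LR^2/(32\log^2n)$ for $r=2$. The table gives $(1+1/(2R^2))^{r/2}$, rounded upwards. In the setting of Theorem 3.3, this bounds the factor by which another positive definite weight can reduce the detection distance of the Li–Zhu test.

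| | $R=1$ | $R=2$ | $R=3$ | $R=5$ |
|---|---|---|---|---|
| $r=1$ | 1.225 | 1.061 | 1.028 | 1.010 |
| $r=2$ | 1.500 | 1.125 | 1.056 | 1.020 |

These are limits on a logarithmic scale. We report no simulations and make no claim about their accuracy at moderate sample sizes.

## 5 Discussions

For bounded predictors and single-index departures, the Li–Zhu test has a power guarantee that is free of the dimension. With a fully specified null and $p/\log n\to\infty$, other positive definite weights can improve it only by the factor above. The proof uses the fact that averaging over projections mixes Gaussian weights of all bandwidths. Theorem 3.4 shows that one bandwidth is not enough.

The lower bounds are worst-case statements over designs, and they are proved for $d=0$. They concern quadratic statistics, so they do not restrict tests that maximize over directions, such as that of Lavergne and Patilea (2008). We have not determined the exact constant for $w_{\rm LZ}$ itself, or the best constant for the larger class in Theorem 3.5.

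## Appendix

Constants $C$ do not depend on $n$, $p$, the design, $\beta$ or $\ell$. All limits are taken along an arbitrary sequence of admissible laws, and so are uniform.

**Proof of Lemma 2.1.** We have $E\cos\{s\xi^\top(x-y)\}=e^{-s^2\|x-y\|^2/2}$. Hence $w_K$ is the mixture of these Gaussian weights with density $k$. The substitution $\gamma=s^2/2$ gives (2.1). The two kernels have $k(s)=(2/\pi)^{1/2}e^{-s^2/2}$ and $k(s)=2/\{\pi(1+s^2)\}$. Their weights follow by integrating $K$ against $N(0,\|x-y\|^2)$. ∎

### Known results

**(R1)** (Favard–Akhiezer–Krein; Achieser, 1956, Chapter V.) If $\ell$ satisfies (b) and $\Omega>0$, there is an entire function $f_0$ of exponential type at most $\Omega$ with $\sup_{\mathbb R}|\ell-f_0|\le F_rL\Omega^{-r}$.

We also use the Euler spline
$$\varphi(t)=\frac4\pi\sum_{j\ge0}\frac{(-1)^{jr}\sin\{(2j+1)t\}}{(2j+1)^{r+1}}.$$
It is periodic, $\varphi^{(r-1)}$ is 1-Lipschitz, $\varphi(0)=0$, and $\varphi\{(j+\frac12)\pi\}=(-1)^jF_r$ for $j\in\mathbb Z$.

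**(R2)** (Funk–Hecke and Laplace formulas; Atkinson and Han, 2012, Chapter 2.) Let $p\ge3$. Let $A_tf(\beta)$ be the mean of $f$ over $\{x\in S^{p-1}:\beta^\top x=t\}$. On $L^2(S^{p-1})$, the operator $A_t$ multiplies spherical harmonics of degree $k$ by
$$G_k(t)=E\big(t+iV\sqrt{1-t^2}\big)^k,$$
where $V$ is one coordinate of a uniform point of $S^{p-2}$. Moreover $\Pr(|V|>v)\le2e^{-(p-1)v^2/2}$ (Ball, 1997).

**(R3)** (Diakonikolas, Kane and Nelson, 2010, Theorem 1.1.) For each $\eta>0$ there is an integer $k$ with the following property. For any $n$ and any polynomial $q$ of degree two, the probability of $\{q>0\}$ under a $k$-wise uniform law on $\{-1,1\}^n$ is within $\eta$ of its probability under the uniform law.

### Auxiliary lemmas

The first two lemmas relate power to $Q_w(mP)$. Write $\Phi_i=\Phi(x_i)$ and $z_i=z(x_i)$, and let $\Pi$ be the least squares hat matrix, with $\Pi=0$ if $d=0$.

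**Lemma A.1.** *Assume (a)–(c). Let $w$ be positive definite with $w(x,x)=1$. If $Q_w(mP)\ge n^{c-1}$ for a fixed $c>0$, the power tends to one for both critical values of Section 2.2.*

*Proof.* We may take $\Sigma=I$. Put $e_i=m(x_i)+\varepsilon_i$. Then $Ee_i^2\le2$, $E(z_ie_i)=0$ and $\hat e=(I-\Pi)e$. With $\hat\Sigma=n^{-1}\sum z_iz_i^\top$,
$$E\|\hat\Sigma-I\|_F^2\le\frac{\Lambda_n^2}n,\qquad E\Big\|\frac1n\sum z_ie_i\Big\|^2\le\frac{2\Lambda_n}n.$$
So $\hat\Sigma\succeq I/2$ with probability tending to one, and $\|\Pi e\|^2=O_p(\Lambda_n)$. By Chebyshev's inequality and Cauchy–Schwarz,
$$\Big\|\frac1n\sum\hat e_i\Phi_i-\int\Phi m\,dP\Big\|=O_p\{(\Lambda_n/n)^{1/2}\}.$$
Now $(n-1)T_n=\|\sum\hat e_i\Phi_i\|^2-\|\hat e\|^2$ and $\|\hat e\|^2=O_p(n)$. Hence $T_n\ge n^c/2$ with probability tending to one.

The bootstrap statistic is at most
$$\frac1{n-1}\Big\|\sum_i v_i\hat e_i\tilde\Phi_i\Big\|^2,\qquad\tilde\Phi_i=\Phi_i-\sum_j\Pi_{ij}\Phi_j.$$
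When $\hat\Sigma\succeq I/2$, we have $\|\tilde\Phi_i\|\le1+(n\Pi_{ii})^{1/2}\le1+(2\Lambda_n)^{1/2}$. The conditional Markov inequality gives $c_n\le C\Lambda_n\|\hat e\|^2/(n\alpha)$, and this bound is $o_p(n^c)$. ∎

**Lemma A.2.** *Let $d=0$, and use a positive definite weight and a critical value as in Section 3.3. Suppose that, for a fixed $\delta>0$ and a unit vector $\Phi_0$ that may depend on $n$,*
$$P\{\|\Phi(X)-\Phi_0\|\le1/n\}\ge\delta,\quad E\|\Phi(X)\|^2=O(1),\quad\sup|m|\to0,\quad nQ_w(mP)\to0.$$
*Let $Y\in\{-1,1\}$. Then the rejection probabilities under $E(Y\mid X)=m(X)$ and under $E(Y\mid X)=0$ differ by $o(1)$.*

*Proof.* Take independent uniform variables $U_i$ on $[-1,1]$. Couple the two samples by $y_i=\operatorname{sgn}\{m(x_i)-U_i\}$ and $y_i^0=\operatorname{sgn}(-U_i)$. Put $S=n^{-1/2}\sum y_i\Phi_i$ and $S^0=n^{-1/2}\sum y_i^0\Phi_i$.

All responses have absolute value one. The rejection events are therefore $\{\|S\|^2>c'\}$ and $\{\|S^0\|^2>c'\}$, with the same $c'$, which depends only on the predictors and the auxiliary randomness. Given $x_i$, the difference $y_i-y_i^0$ has mean $m(x_i)$ and second moment $2|m(x_i)|$. Thus
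$$E\|S-S^0\|^2\le nQ_w(mP)+2\sup|m|\,E\|\Phi(X)\|^2\to0,\qquad E\|S^0\|^2=O(1).$$

Let $I=\{i:\|\Phi_i-\Phi_0\|\le1/n\}$. Form $S^1$ from $S^0$ by replacing $\Phi_i$ with $\Phi_0$ for $i\in I$. Then $\|S^1-S^0\|\le n^{-1/2}$, so both $\|S\|^2$ and $\|S^0\|^2$ equal $\|S^1\|^2+o_p(1)$.

Condition on the predictors, the auxiliary randomness and $(y_i^0)_{i\notin I}$. Then $\|S^1\|^2=(Z+a)^2+a'$ for constants $a,a'$, where $Z=n^{-1/2}\sum_{i\in I}y_i^0$. The event $|\|S^1\|^2-c'|\le\epsilon$ confines $Z$ to two intervals of length at most $\sqrt{2\epsilon}$. The variable $Z$ has lattice spacing $2n^{-1/2}$ and point masses at most $|I|^{-1/2}$. Since $|I|\ge\delta n/2$ with probability tending to one, this event has probability at most $2\sqrt{\epsilon/\delta}+o(1)$. Let $\epsilon\downarrow0$. ∎

The next lemma approximates the constant 1 by a mixture of exponentials $e^{-\zeta s}$ with $\operatorname{Re}\zeta^2=1/2$.

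**Lemma A.3.** *Put $\zeta(a)=(\cosh a+i\sinh a)/\sqrt2$. For each $S\ge1$ there is a complex measure $\mu$ on $\mathbb R$ such that $\psi(s)=\int e^{-\zeta(a)s}\mu(da)$ satisfies*
$$\sup_{0\le s\le S}|\psi(s)-1|\le e^{-S^{1/4}},\qquad\int|\zeta|\,d|\mu|\le\exp\Big(\frac\pi4S+CS^{3/4}\Big).$$

*Proof.* Let $\kappa=S^{1/2}$, $a_0=S^{-1/8}$ and $S'=S\cosh a_0+2\kappa a_0=S+O(S^{3/4})$. Define
$$\psi(s)=\frac1{2\pi i}\int_{\mathbb R-i\pi/4}\exp(-is\sinh u+iS'u-\kappa u^2)\,\frac{du}u .$$
For $u=a-i\pi/4$ we have $i\sinh u=\zeta(a)$. So $\psi$ has the required form, with
$$|\mu|(da)\le Ce^{\pi S'/4+\kappa}e^{-a^2}da.$$
Since $|\zeta(a)|\le\cosh a$, the second bound follows.

For $u=a+iy$, we have $|e^{-is\sinh u}|=e^{s\cosh a\sin y}$. This is at most one when $-\pi/4\le y\le0$. We may therefore move the contour to the real line, passing above the origin on the semicircle $|u|=a_0$. The pole contributes 1.

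On the semicircle, the real part of the exponent is at most
$$Sy\cosh a_0-S'y-\kappa a_0^2+2\kappa y^2\le-\kappa a_0^2=-S^{1/4}.$$
The semicircle thus contributes at most $\frac12e^{-S^{1/4}}$ in modulus. The two half-lines contribute at most $\pi^{-1}\int_{a_0}^\infty e^{-\kappa a^2}a^{-1}da\le\frac12e^{-S^{1/4}}$. ∎

**Lemma A.4.** *Assume (b) and $(K_b)$, and put $\bar R=(R^2+b^2/2)^{1/2}$. For $\Omega\to\infty$ there are continuous functions $f:B\to\mathbb C$ such that*
$$\sup_{x\in B}|f(x)-\ell(\beta^\top x)|\le(1+o(1))F_rL\Omega^{-r} \tag{A.1}$$
*and, for every finite signed measure $\lambda$ on $B$,*
$$\Big|\int f\,d\lambda\Big|^2\le e^{(\pi/2+o(1))\bar R\Omega}\,Q_{w_K}(\lambda). \tag{A.2}$$
*The $o(1)$ terms are uniform in $p$, $\beta$, $\ell$ and $\lambda$.*

*Proof.* Take $f_0$ from (R1) and set
$$f_1(t)=f_0(t)\frac{\sin(\Omega^{-r}t)}{\Omega^{-r}t}.$$
Then $f_1$ is bounded by a constant and $\|f_1\|_2^2\le C\Omega^r$. On $[-R,R]$ we have $|f_1-\ell|\le F_rL\Omega^{-r}+C\Omega^{-2r}$. By the Paley–Wiener theorem, $\hat f_1$ is supported in $[-\Omega_1,\Omega_1]$, where $\Omega_1=\Omega+1$.

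Write $x=t\beta+x_\perp$ with $x_\perp\perp\beta$. The kernel $e^{2\gamma x_\perp^\top y_\perp}-1$ is positive semidefinite. Hence so is
$$e^{-\gamma\|x-y\|^2}-e^{-\gamma\{\beta^\top(x-y)\}^2}e^{-\gamma\|x_\perp\|^2}e^{-\gamma\|y_\perp\|^2}.$$
With $M(s)=\int e^{ist-\gamma\|x_\perp\|^2}d\lambda$, it follows that
$$Q_\gamma(\lambda)\ge(4\pi\gamma)^{-1/2}\int|M(s)|^2e^{-s^2/(4\gamma)}ds.$$
Fourier inversion for $f_1$ and Cauchy–Schwarz now give
$$\Big|\int f_1(t)e^{-\gamma\|x_\perp\|^2}d\lambda\Big|^2\le\|f_1\|_2^2\,(\gamma/\pi)^{1/2}e^{\Omega_1^2/(4\gamma)}Q_\gamma(\lambda). \tag{A.3}$$

Put $\varrho(x)=(\|x_\perp\|^2+b^2/2)^{1/2}\le\bar R$ and $\Omega_2=\Omega+2$, so that $\Omega_2^2-\Omega_1^2\ge4$. For $\zeta=\zeta(a)$ we have $|\arg\zeta|<\pi/4$ and $\operatorname{Re}\zeta^2=1/2$. The classical identity
$$e^{-\zeta\Omega_2\varrho}=\frac{\zeta\Omega_2}{2\sqrt\pi}\int_0^\infty\gamma^{-3/2}e^{-\zeta^2\Omega_2^2/(4\gamma)}e^{-\gamma\varrho^2}d\gamma$$
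extends to these $\zeta$ by analytic continuation. Combining it with (A.3),
$$\begin{aligned}
\Big|\int f_1(t)e^{-\zeta\Omega_2\varrho}d\lambda\Big|
&\le C|\zeta|\Omega_2\|f_1\|_2\int_0^\infty\gamma^{-1}e^{-1/(2\gamma)}\big\{\gamma^{-1/2}e^{-b^2\gamma}Q_\gamma(\lambda)\big\}^{1/2}d\gamma\\
&\le C|\zeta|\Omega_2\|f_1\|_2\,Q_{w_K}(\lambda)^{1/2}.
\end{aligned}$$
The last step uses Cauchy–Schwarz, (2.1) and $\int_0^\infty\gamma^{-2}e^{-1/\gamma}d\gamma=1$.

Apply Lemma A.3 with $S=\Omega_2\bar R$, and set $f(x)=f_1(t)\psi\{\Omega_2\varrho(x)\}$. The first bound of that lemma gives (A.1). Integrating the last display against $|\mu|$ gives (A.2). ∎

### Proofs of the theorems

**Proof of Theorem 3.1.** Let $W=(w_K(x_i,x_j))$, which is positive semidefinite with trace $n$. We have $(n-1)T_n\le\hat e^\top W\hat e$. Under the null, the conditional mean of the right side is at most $\operatorname{tr}\{(I-\Pi)W(I-\Pi)\}\le n$. Apply Markov's inequality. ∎

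**Proof of Theorem 3.2.** Since $E\{m(X)\ell(\beta^\top X)\}=\Delta^2$, every bounded $f$ satisfies
$$\Big|\int fm\,dP\Big|\ge\Delta\Big(\Delta-\sup_{x\in B}|f(x)-\ell(\beta^\top x)|\Big). \tag{A.4}$$

*Parts 1 and 2.* Choose $c\in(0,1)$ with $(1-c)^{-r}<1+\eta$, and take $\Omega=2(1-c)\log n/(\pi\bar R)$ in Lemma A.4. The assumed distance is
$$\Delta\ge(1+\eta)(1-c)^rF_rL\Omega^{-r}.$$
So the right side of (A.4) is at least a positive multiple of $(\log n)^{-2r}$. By (A.2), $Q_{w_K}(mP)\ge n^{c-1-o(1)}$, and Lemma A.1 applies. Part 2 follows by taking $b$ small.

*Part 3.* Fix $D\ge1/R$, put $\Omega=D\log n$, and take $f_1$ as in Lemma A.4. Embed the predictors in $\mathbb R^{p+1}$, so that $x_\perp$ lies in a space of dimension $p$. Let $\chi$ be the convolution, in that space, of the indicator of the ball of radius $3R$ with $N(0,R^2I_p/\log n)$. For $\|x_\perp\|\le R$ and $\xi\sim N(0,I_p)$,
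$$0\le1-\chi(x_\perp)\le\Pr(\|\xi\|^2>4\log n)\le2^{p/2}/n.$$
Hence $f(x)=f_1(t)\chi(x_\perp)$ satisfies (A.1).

Let $D^2\log n\le\gamma\le D^2\log n+1$, so that $1/(4\gamma)\le R^2/\log n$. The ball of radius $3R$ has volume at most $(18e\pi R^2/p)^{p/2}$. Cauchy–Schwarz and Plancherel's theorem give
$$\begin{aligned}
\Big|\int f\,d\lambda\Big|^2
&\le Q_\gamma(\lambda)\Big(\frac\gamma\pi\Big)^{(p+1)/2}\int|\hat f(s)|^2e^{\|s\|^2/(4\gamma)}\frac{ds}{(2\pi)^{p+1}}\\
&\le Q_\gamma(\lambda)\,\gamma^{1/2}\|f_1\|_2^2\,e^{\Omega_1^2/(4\gamma)}\Big(\frac{18eR^2\gamma}p\Big)^{p/2}
\le n^{1/4+o(1)}Q_\gamma(\lambda).
\end{aligned}$$
The last step uses $p=o(\log n)$. Now (2.1) with $b=1/(2D)$ yields $Q_{w_{\rm Lap}}(\lambda)\ge n^{-1/2-o(1)}|\int f\,d\lambda|^2$. By (A.4) and Lemma A.1, the test detects at distance $2F_rL(D\log n)^{-r}$. Take $D$ large. ∎

In the remaining proofs we rescale to $R=1$, which replaces $L$ by $LR^r$. The responses take values in $\{-1,1\}$, so the error variance is at most one.

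**Proof of Theorem 3.3.** Fix $\delta\in(0,1/4)$ and put
$$\Omega=\frac{\log n}{\pi/2-6\delta},\qquad A=(1-\delta)L\Omega^{-r}.$$

*Step 1: the link.* Define
$$\ell(t)=A(1-t^2)^r\varphi(\Omega\operatorname{artanh}t)\quad\text{for }|t|<1,$$
and $\ell(t)=0$ otherwise. By induction on $k\le r$, almost everywhere on $(-1,1)$,
$$\ell^{(k)}(t)=A(1-t^2)^{r-k}\Big\{\Omega^k\varphi^{(k)}+\sum_{i<k}\Omega^ih_{ki}(t)\varphi^{(i)}\Big\}.$$
Here the derivatives of $\varphi$ are evaluated at $\Omega\operatorname{artanh}t$, and the polynomials $h_{ki}$ depend only on $r$. Thus the derivatives of order below $r$ vanish at $\pm1$, and $|\ell^{(r)}|\le A\Omega^r(1+C/\Omega)$. Condition (b) holds for large $n$, and $\sup|\ell|\to0$.

*Step 2: the law of the index.* Let $J=\lceil\Omega/(\pi\sqrt\delta)\rceil$ and $U=J\pi/\Omega$. For large $n$, $\delta^{-1/2}\le U\le\delta^{-1/2}+1$. For $-J\le j<J$, set
$$u_j=\frac{(j+\frac12)\pi}\Omega,\qquad t_j=\tanh u_j,\qquad q_j=Z^{-1}e^{-\delta\Omega u_j^2}\cosh^{2r}u_j,$$
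where $Z$ makes $\sum q_j=1$. The two central terms show that $Z\ge1$ for large $n$. Then
$$c_j:=q_j\ell(t_j)=AF_rZ^{-1}(-1)^je^{-\delta\Omega u_j^2}.$$
For each $\epsilon>0$, the total mass $q_j$ on $|u_j|>\epsilon$ is at most $C\Omega e^{-\delta\Omega\epsilon^2}$, which tends to zero. Therefore
$$\sum_jq_j\ell(t_j)^2=(1-o(1))(AF_r)^2. \tag{A.5}$$

*Step 3: cancellation in every degree.* Let $\mathcal D$ be the rectangle of points $u=a+iy$ with $|a|\le U$ and $|y|\le\pi/4-\delta$. If $H$ is holomorphic near $\mathcal D$ and $|H|\le1$ on $\mathcal D$, the residue theorem gives
$$\Big|\sum_j(-1)^je^{-\delta\Omega u_j^2}H(u_j)\Big|=\frac\Omega{2\pi}\Big|\oint_{\partial\mathcal D}\frac{e^{-\delta\Omega u^2}H(u)}{\cos\Omega u}du\Big|\le C\Omega e^{-(\pi/4-2\delta)\Omega}. \tag{A.6}$$
Indeed, on the horizontal sides the numerator has modulus at most $e^{\delta\Omega}$, and $|\cos\Omega u|\ge\sinh\{(\pi/4-\delta)\Omega\}$. On the vertical sides the numerator has modulus at most $e^{-(1-\delta)\Omega}$, and $|\cos\Omega u|\ge1$.

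By (R2), $G_k(\tanh u)=E\{H_V(u)^k\}$ for real $u$, where $H_v(u)=(\sinh u+iv)/\cosh u$. Direct calculation gives
$$|\sinh u+iv|^2-|\cosh u|^2=2v\cosh a\sin y+v^2-\cos2y.$$
On $\mathcal D$ we have $\cos2y\ge\sin2\delta$. So $|H_v|\le1$ on $\mathcal D$ whenever
$$|v|\le v_0:=\frac{\sin2\delta}{3\cosh(\delta^{-1/2}+1)}.$$
On the real line, $|H_v|\le1$ for all $|v|\le1$. Apply (A.6) to $H_V^k$ when $|V|\le v_0$, and use $\sum|c_j|\le1$ otherwise. This gives
$$\sup_{k\ge0}\Big|\sum_jc_jG_k(t_j)\Big|\le\tau:=C\Omega e^{-(\pi/4-2\delta)\Omega}+2e^{-(p-1)v_0^2/2}.$$
Since $n=e^{(\pi/2-6\delta)\Omega}$ and $p/\log n\to\infty$, we have $n\tau^2\to0$. By (R2), the operator $\sum_jc_jA_{t_j}$ has norm at most $\tau$ on $L^2(S^{p-1})$.

*Step 4: the direction and the design.* Under $P_\beta$, choose $j$ with probability $q_j$ and then choose $X$ uniformly on $\{x\in S^{p-1}:\beta^\top x=t_j\}$. Put
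$$Q(\beta)=\Big\|\int\ell(\beta^\top x)\Phi(x)\,dP_\beta\Big\|^2,\qquad D(\beta)=\int w_n(x,x)\,dP_\beta.$$
Let $\bar w$ be the mean of $w_n(x,x)$ over the sphere. Draw $\beta$ uniformly, and draw $x_0$ uniformly among the unit vectors orthogonal to $\beta$. Applying Step 3 to each coordinate of $\Phi$ gives $EQ(\beta)\le\tau^2\bar w$. Rotation invariance gives $ED(\beta)=Ew_n(x_0,x_0)=\bar w$.

If $\bar w>0$, there is consequently a pair $(\beta,x_0)$ with
$$\tau^{-2}Q(\beta)+D(\beta)<3w_n(x_0,x_0).$$
Rescale the weight and the critical value so that $w_n(x_0,x_0)=1$. Let $P$ be $(1-\delta)P_\beta$ plus an atom of mass $\delta$ at $x_0$, and let $m(x)=\ell(\beta^\top x)$. Since $m(x_0)=\ell(0)=0$, we get $Q_{w_n}(mP)\le3\tau^2$. Also $E\|\Phi(X)\|^2\le3$. Lemma A.2 applies with $\Phi_0=\Phi(x_0)$.

If $\bar w=0$, choose a pair with $D(\beta)=w_n(x_0,x_0)=0$ and form $P$ in the same way. The statistic then vanishes almost surely, and the two rejection probabilities are equal.

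In both cases, (A.5) gives
$$\Delta/\rho_n\to(1-\delta)^{3/2}(1-12\delta/\pi)^r.$$
This exceeds $1-\eta$ when $\delta$ is small. ∎

**Remark 2.** If $w_n$ is continuous with positive diagonal, the design can be given a smooth density. Replace $X$ by $(1-\epsilon_n)X+\epsilon_nX'$, where $X'$ is independent and has a smooth density supported in the ball. For small enough $\epsilon_n$, the hypotheses of Lemma A.2 and the limit of $\Delta/\rho_n$ are preserved.

**Proof of Theorem 3.4.** Write $\gamma=\gamma_n$ and fix a unit vector $\beta$. Suppose $\lambda$ is supported on $\{t\beta:|t|\le1/2\}$, has total variation at most $C_0$, and annihilates the polynomials in $t$ of degree below $N$. Taylor's formula gives $|\int e^{ist}d\lambda|\le C_0|s/2|^N/N!$. Averaging the square over $s\sim N(0,2\gamma)$, for which $Es^{2N}\le(4\gamma)^NN!$, gives
$$Q_\gamma(\lambda)\le C_0^2\gamma^N/N!. \tag{A.7}$$
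For each $n$ we use one of two constructions.

*Case 1: $\gamma\le\sqrt{\log n}$.* Let $N=\lceil3\log n/\log\log n\rceil$, $\Omega=2\pi(N+1)$ and $\ell(t)=L\Omega^{-r}\varphi(\Omega t)$. Put mass $1/2$ at the origin, and mass $2^{-N-1}\binom Nj$ at $(j+\frac12)\pi\beta/\Omega$ for $0\le j\le N$.

Then $mP$ is a multiple of an $N$th difference. By (A.7),
$$Q_\gamma(mP)\le(e\gamma/N)^N\le n^{-3/2+o(1)}.$$
Lemma A.2 applies, and $\Delta=F_rL\Omega^{-r}/\sqrt2$.

*Case 2: $\gamma>\sqrt{\log n}$.* Let $N=\lceil2\log n\rceil$, $J=\lceil\log\log n\rceil$ and $a=1/(2N)$. For $|j|\le N$, put
$$c_j=(-1)^j\binom{2N}{N+j}\binom{2N}N^{-1}\prod_{k=1}^J\Big(1-\frac{j^2}{k^2}\Big).$$
Then $c_0=1$, and $c_j=0$ for $0<|j|\le J$. Also
$$C_0:=\sum|c_j|\le(2N+1)N^{2J}=\exp\{O((\log\log n)^2)\}.$$
These coefficients annihilate polynomials of degree below $2N-2J$, and $2N-2J\ge N$. By (A.7),
$$\Big\|e^{-\gamma}\sum_jc_j\Phi(ja\beta)\Big\|^2\le C_0^2e^{-2\gamma}\frac{\gamma^N}{N!}\le C_0^22^{-N}=o(1/n). \tag{A.8}$$

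Choose orthonormal vectors $s_1,\dots,s_n$ orthogonal to $\beta$, and let $\bar\Phi=n^{-1}\sum\Phi(s_i)$. Expanding the square gives
$$\|\bar\Phi-e^{-\gamma}\Phi(0)\|^2=(1-e^{-2\gamma})/n. \tag{A.9}$$
Fix a smooth function $h$ supported in $(-\frac12,\frac12)$, with $h(0)>0$ and $|h^{(r)}|\le1$. Define
$$\ell(t)=L(Ja)^rh\Big(\frac t{Ja}\Big)+La^r\sum_{J<|j|\le N}\operatorname{sgn}(c_j)\,h\Big(\frac ta-j\Big).$$
The summands have disjoint supports, so (b) holds for large $n$.

Put mass $1/(2n)$ at each $s_i$. For $J<|j|\le N$, put mass $\frac12e^{-\gamma}J^r|c_j|$ at $ja\beta$; these masses sum to $o(1)$. Put the remaining mass, which tends to $1/2$, at $\beta$, where $m$ vanishes. Then
$$\int\Phi m\,dP=\frac{\ell(0)}2\Big\{\bar\Phi-e^{-\gamma}\Phi(0)+e^{-\gamma}\sum_jc_j\Phi(ja\beta)\Big\}.$$
Since $\ell(0)\to0$, (A.8) and (A.9) give $nQ_\gamma(mP)\to0$. Lemma A.2 applies, and $\Delta\ge\ell(0)/\sqrt2$.

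In both cases $\Delta$ is at least $L(\log\log n/\log n)^r$ times a positive constant depending only on $r$. ∎

**Proof of Theorem 3.5.** Take $k$ from (R3) for accuracy $\eta/2$, and let $N=\lceil(k+1)\log_2n\rceil\le p$. Let $X=U/\sqrt N$, padded with zeros, where $U$ is uniform on $\{0,1\}^N$. For $s\in\{0,1\}^N$, put
$$m_s(X)=\rho(-1)^{s^\top U},\qquad\rho=L(\pi N)^{-r}.$$
For $s\ne0$ this equals $\rho\cos(\omega\beta^\top X)$, with $\beta=s/\|s\|$ and $\omega=\pi\sqrt N\|s\|\le\pi N$. For $s=0$ it is constant. So each $m_s$ satisfies (b) for large $n$, and $\Delta=\rho$.

With probability at least $1-n^k2^{-N}\ge1-1/n$, no nonempty set of at most $k$ of the sampled vectors $U_i$ sums to zero modulo 2. Condition on such a sample and draw $s$ uniformly. For $1\le|I|\le k$,
$$E\prod_{i\in I}y_i=\rho^{|I|}E_s(-1)^{s^\top\sum_{i\in I}U_i}=0.$$
The responses are therefore $k$-wise uniform. Under the null they are uniform. Since $|y_i|=1$, the conditioning fixes $W$ and $c_n$.

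By (R3), the power averaged over $s$ exceeds the null rejection probability by at most $\eta/2+1/n$. Hence for large $n$ the excess is at most $\eta$ for some $s$. ∎

## References

Achieser, N. I. (1956). *Theory of Approximation*. Ungar.

Atkinson, K. and Han, W. (2012). *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press.

Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics* 20.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

Daniely, A., Linial, N. and Shalev-Shwartz, S. (2014). The complexity of learning halfspaces using generalized linear methods. *COLT*. arXiv:1211.0616.

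Diakonikolas, I., Kane, D. M. and Nelson, J. (2010). Bounded independence fools degree-2 threshold functions. *FOCS*. arXiv:0911.3389.

Escanciano, J. C. (2006). A consistent diagnostic test for regression models using projections. *Econometric Theory* 22.

Goel, S., Kanade, V., Klivans, A. and Thaler, J. (2017). Reliably learning the ReLU in polynomial time. *COLT*.

Gopalan, P., Hu, L. and Rothblum, G. N. (2024). On computationally efficient multi-class calibration. *COLT*.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* 18.

Lavergne, P. and Patilea, V. (2008). Breaking the curse of dimensionality in nonparametric testing. *Journal of Econometrics* 143.

Lavergne, P. and Patilea, V. (2012). One for all and all for one: regression checks with many regressors. *Journal of Business and Economic Statistics* 30.

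Li, L. and Zhu, L. (2017). Specification testing for regressions: an approach bridging between local smoothing and global smoothing methods. arXiv:1710.05263.

Li, T. and Yuan, M. (2019). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302.

Sang, S., Lin, S.-B. and Zhu, X. (2026). Spectral regularization for regression specification testing. arXiv:2611.41238.

Shalev-Shwartz, S., Shamir, O. and Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing* 40.

Stenger, F. (1993). *Numerical Methods Based on Sinc and Analytic Functions*. Springer.

Stute, W. (1997). Nonparametric model checks for regression. *Annals of Statistics* 25.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *Journal of Econometrics* 75.
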